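# A Weyl Law for Certified Reachable Sets of Lipschitz Reaction–Diffusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified reachable set is a set guaranteed to contain every state that an uncertain system can reach at a given time $t>0$. We determine how many balls of radius $\varepsilon$ such a set needs for coupled reaction–diffusion systems on a bounded Lipschitz domain of $\mathbb R^n$. The boundary conditions are of Neumann type, the reaction is Lipschitz, finitely many constant parameters are uncertain, and the initial profile ranges over a bounded subset of $L^2$. We construct finitely many parameters and profiles whose states at time $t$ approximate every reachable state within $\varepsilon$. The profiles lie within $1/\log(1/\varepsilon)$ of the initial set, and at most $\exp\big((c+o(1))\log^{1+n/2}(1/\varepsilon)\big)$ simulations are required. The constant $c$ is explicit and independent of the reaction. When the initial set contains an $L^\infty$ ball, no cover has a smaller constant. Under the same condition we find, for each parameter value, the asymptotically smallest order of a nonlinear reduced-order model. It is proportional to $\log^{n/2}(1/\varepsilon)$, whereas a linear basis can require a power of $1/\varepsilon$ modes. The results are illustrated on the Allen–Cahn and logistic equations.

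## I. Introduction

In chemical and biological models of reaction–diffusion type, neither the rate constants nor the initial concentration profile is known exactly. Reachability analysis encloses all the states compatible with this uncertainty.

For ODEs, enclosures are obtained by propagating sets [2], or by simulating from a fine grid of initial states and enlarging the results [3]. Less is available for PDEs. One-dimensional linear parabolic equations are treated in [4], and rigorous integrators validate individual trajectories of semilinear equations [5], [6]. Ouchdiri, Maghenem, Benjelloun and Saoud [1] certify reachable sets of scalar nonlinear equations on an interval. They combine the Finite Element Method (FEM), a Reduced-Order Model (ROM) built by Proper Orthogonal Decomposition (POD), and set propagation. Their initial condition depends on finitely many parameters, and their error bound contains the covering radius of the sampled parameters. They leave coupled systems and higher dimensions open. When the whole initial profile is uncertain, an argument based on the covering radius is unavailable, since the set $\{0\le u_0\le1\}$ has no finite cover by small balls of $L^2$.

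The size of reachable sets has been studied separately. For linear heat flow it is the classical entropy problem for ellipsoids, going back to [7]. For scalar conservation laws, its order of growth is found in [8], [9]. Iterated smoothing estimates bound the entropy of linear parabolic solution operators [10] and of attractors [11], but they lose a constant at each iteration and do not say which profiles to simulate. Linear widths of reachable sets of certain control systems are estimated in [12]. We are not aware of an earlier asymptotic formula for the entropy of a nonlinear parabolic reachable set, or of a sampling scheme that attains it.

This paper provides both, for Lipschitz systems in any dimension. Put $\ell=\log(1/\varepsilon)$.

- Theorem 1 gives a certified enclosure by $\varepsilon$-balls for any bounded initial set. If the simulated profiles may lie within $1/\ell$ of that set, it uses at most $\exp((c+o(1))\ell^{1+n/2})$ simulations.
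- Theorem 2 shows that $c$ is optimal for every admissible reaction, provided the initial set contains an $L^\infty$ ball.
- Theorem 3 gives, under the same condition and for a fixed parameter, the asymptotically smallest order of a ROM.

The main step is Proposition 1. A high-frequency change of the initial profile is not forgotten at the rate of the heat equation, because the reaction transfers it to low frequencies. We show that a small correction of the lower modes restores that rate. The Fourier coefficients of a profile can then be rounded one at a time, from the highest to the lowest, as in nearest-plane rounding for lattices [13].

The proof of Proposition 1 combines two known tools. One is the Dirichlet quotient of Agmon–Nirenberg [14] and Bardos–Tartar [15], which is used in [16] to prescribe low modes of Navier–Stokes solutions. The other is the linearization and fixed-point method of Fabre, Puel and Zuazua [17], [18]. The conclusion resembles exponential tracking on inertial manifolds [19], but it concerns a finite horizon and needs no spectral gap.

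Section II introduces the model and the three-step construction. Section III contains the main results and their proofs. Section IV gives examples, and Section V concludes.

**Notation.** We write $H=L^2(\Omega;\mathbb R^m)$, with product $(\cdot,\cdot)$, norm $\|\cdot\|$ and closed balls $\mathbb B(y,\varepsilon)$. The Euclidean norm is $|\cdot|$, $a_+=\max(a,0)$, and $\omega_n$ is the volume of the unit ball of $\mathbb R^n$. For $Y\subset H$, $N(Y,\varepsilon)$ is the least number of closed $\varepsilon$-balls covering $Y$. Positive constants $c,C$ may depend on the system, the initial set and the time horizon, but not on the tolerances $\varepsilon,\delta$.

## II. Sampling of Reaction–Diffusion Systems

Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain. We consider

$$
\Sigma:\quad
\begin{cases}
\partial_s u=D(p)\Delta u+f(u;p)&\text{in }\Omega\times(0,\infty),\\
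\partial_{\mathbf n}u=0&\text{on }\partial\Omega\times(0,\infty),\\
u(\cdot,0)=u_0\in U_0,
\end{cases}
$$

where $u$ takes values in $\mathbb R^m$, $D(p)=\operatorname{diag}(d_1(p),\dots,d_m(p))$, and $p$ belongs to a nonempty compact set $P\subset\mathbb R^{n_p}$.

**Assumption 1.** The set $U_0\subset H$ is nonempty and has diameter at most $M$, where $M\ge1$. There are $d_{\min},d_{\max},L_f,L_P>0$ such that, for all $i$, all $p,q\in P$ and all $a,b\in\mathbb R^m$,

$$
d_{\min}\le d_i(p)\le d_{\max},\qquad |d_i(p)-d_i(q)|\le L_P|p-q|,
$$

$$
|f(a;p)-f(b;q)|\le L_f|a-b|+L_P(1+|b|)\,|p-q|.
$$

**Remark 1.** Suppose that the solutions issued from $U_0$ stay in a closed box, and that the bound on $f$ holds only on that box. Composing $f$ with the projection onto the box gives Assumption 1 and leaves these solutions unchanged. This covers the reactions of [1]. Solutions issued from outside $U_0$ then refer to the modified reaction.

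Let $A=-D(p)\Delta$ with Neumann conditions, and $F(u)=f(u(\cdot);p)$. Then $\Sigma$ reads $u'+Au=F(u)$, where $F:H\to H$ is $L_f$-Lipschitz. Its unique mild solution is denoted $S^p_su_0$. We fix $t>0$ and define

$$
\mathcal R(t)=\{S_t^pu_0:\ p\in P,\ u_0\in U_0\}.
$$

The set $\mathcal R^\delta(t)$ is defined in the same way, with $U_0+\mathbb B(0,\delta)$ in place of $U_0$.

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$. We choose orthonormal eigenfunctions $e_k$, each a scalar Neumann eigenfunction times a coordinate vector. Let $\Pi_k$ be the orthogonal projector onto $E_k=\operatorname{span}(e_1,\dots,e_k)$, with $E_0=\{0\}$. The dependence on $p$ is left implicit. Weyl's law [20] and the $L^2$–$L^\infty$ bound for the Neumann heat semigroup [21] give, uniformly in $p$,

$$
\nu_p(\Lambda):=\#\{k:\lambda_k<\Lambda\}=(\kappa(p)+o(1))\Lambda^{n/2}\quad(\Lambda\to\infty),
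\qquad
\|e_k\|_{L^\infty}\le C(1+\lambda_k)^{n/4},
\tag{1}
$$

where

$$
\kappa(p)=\frac{\omega_n|\Omega|}{(2\pi)^n}\sum_{i=1}^m d_i(p)^{-n/2}.
$$

Put $\kappa_*=\max_P\kappa$. Integrating (1), we obtain, as $\varepsilon\to0$,

$$
W(\varepsilon):=\max_{p\in P}\sum_k(\ell-t\lambda_k)_+
=\Big(\frac{2\kappa_*}{(n+2)\,t^{n/2}}+o(1)\Big)\ell^{1+n/2}.
\tag{2}
$$

We use the constants and the Dirichlet quotient

$$
\beta=L_f+\tfrac12L_f^2t,\qquad \gamma=2\beta+2L_f,\qquad Q(w)=\|A^{1/2}w\|^2/\|w\|^2 .
$$

The following lemma is classical. We include its proof to fix the constants.

**Lemma 1** ([14], [15]). *Let $w\in C([0,t];H)$ be a mild solution of $w'+Aw=g$, with $\|g(s)\|\le L_f\|w(s)\|$ and $w(0)\ne0$. Then $w$ does not vanish on $[0,t]$, and*

$$
\|w(t)\|\le e^{(\beta-Q(w(t)))t}\,\|w(0)\|.
\tag{3}
$$

*If moreover $w(0)\in\operatorname{dom}A^{1/2}$ and $Q(w(0))\le\Lambda$, then*

$$
\|w(s_1)\|\le e^{(\Lambda+\beta)(s_2-s_1)}\|w(s_2)\|,\qquad 0\le s_1\le s_2\le t.
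\tag{4}
$$

*Proof.* Since $g$ is bounded, $w\in H^1(s,t;H)\cap L^2(s,t;\operatorname{dom}A)$ for $s>0$. This also holds for $s=0$ if $w(0)\in\operatorname{dom}A^{1/2}$. Where $w\neq0$, put $z=(A-Q(w))w$. Since $z\perp w$,

$$
\frac{d}{ds}Q(w)=\frac{2(z,w')}{\|w\|^2}=\frac{-2\|z\|^2+2(z,g)}{\|w\|^2}\le\frac{L_f^2}2,
\qquad
\Big|\frac d{ds}\log\|w\|+Q(w)\Big|\le L_f .
$$

Thus $\log\|w\|$ cannot tend to $-\infty$ at a positive time, and $w$ does not vanish. The first inequality gives $Q(w(s))\ge Q(w(t))-L_f^2t/2$. If $Q(w(0))\le\Lambda$, it also gives $Q(w(s))\le\Lambda+L_f^2t/2$. Integrating the second inequality yields (3) and (4). ∎

The lemma applies, in particular, to the difference of two solutions with the same parameter.

We now fix an accuracy $\varepsilon\in(0,e^{-2}]$ for the state and a tolerance $\delta\in(0,1/2]$ for the initial set.

### A. Step 1: The Parameter Grid

The next estimate is the PDE counterpart of the parameter sensitivity bound of [1].

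**Lemma 2.** *Under Assumption 1, there is $C_P>0$ such that $\|S^p_tu_0-S^q_tu_0\|\le C_P|p-q|$ for all $u_0\in U_0$ and $p,q\in P$.*

*Proof.* Put $v(s)=S^q_su_0$ and $w(s)=S^p_su_0-v(s)$. Testing the equation of $v$ with $v$ gives $\sup_{s\le t}\|v\|^2+\int_0^t\|\nabla v\|^2ds\le C$. Testing the equation of $w$ with $w$ gives

$$
\tfrac12\tfrac d{ds}\|w\|^2+d_{\min}\|\nabla w\|^2
\le L_f\|w\|^2+L_P|p-q|\Big(\|\nabla v\|\|\nabla w\|+(|\Omega|^{1/2}+\|v\|)\|w\|\Big).
$$

Since $w(0)=0$, Young's inequality and Gronwall's lemma conclude the proof. ∎

Let $P_\varepsilon$ be a maximal subset of $P$ whose points are more than $\varepsilon/(2C_P)$ apart. Then $\#P_\varepsilon\le C\varepsilon^{-n_p}$.

### B. Step 2: The Initial Profiles

For each $q\in P_\varepsilon$, using the eigenpairs at $q$, we set

$$
r=\nu_q\Big(\gamma+\frac{8L_fM}{\delta}+\frac1t\log\frac{8M}{\varepsilon}\Big),
\qquad
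\eta_k=\frac1{4r}\min\big\{\delta,\ \varepsilon e^{(\lambda_k-\gamma)t}\big\},\quad 1\le k\le r.
\tag{5}
$$

Let $Z_q$ be a maximal subset of $U_0$ such that $\|\Pi_r(z-z')\|>\delta/2$ for distinct $z,z'\in Z_q$. We define

$$
\mathcal L_q=\Big\{\sum_{k=1}^rj_k\eta_ke_k:\ j_k\in\mathbb Z\Big\}\cap\mathbb B(0,\delta),
\qquad G_q=Z_q+\mathcal L_q .
$$

Thus $Z_q$ is a coarse sample of $U_0$, and $\mathcal L_q$ is a lattice that is fine in the slow modes and coarse in the fast ones. The reaction enters $G_q$ only through $L_f$.

### C. Step 3: The Enclosure

Let $\mathcal G=\{(q,g):q\in P_\varepsilon,\ g\in G_q\}$. For each pair in $\mathcal G$, a certified solver provides a snapshot $y_{q,g}$ with $\|y_{q,g}-S_t^qg\|\le\varepsilon_h$. We set

$$
\widehat{\mathcal R}(t)=\bigcup_{(q,g)\in\mathcal G}\mathbb B(y_{q,g},\,\varepsilon+\varepsilon_h).
$$

## III. Main Results

The following proposition is what makes the lattice sufficient. It is proved in Section III-A, and the proof uses only that $F:H\to H$ is $L_f$-Lipschitz.

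**Proposition 1.** *Let Assumption 1 hold, and fix $p\in P$, $k\ge1$ and $b\ge\beta+2L_f$. For all $u,h\in H$ with $h\perp E_{k-1}$, there is $a\in E_{k-1}$ such that*

$$
\|a\|\le\frac{2L_f}{b-\beta}\|h\|,
\qquad
\|S^p_t(u+h+a)-S^p_tu\|\le2e^{(b+\beta-\lambda_k)t}\|h\|.
\tag{6}
$$

**Theorem 1.** *Let $\Sigma$ satisfy Assumption 1, and let $t>0$, $\varepsilon\in(0,e^{-2}]$ and $\delta\in(0,1/2]$. Then:*

*(i) $\ \mathcal R(t)\subset\widehat{\mathcal R}(t)\subset\mathcal R^\delta(t)+\mathbb B(0,\varepsilon+2\varepsilon_h)$;*

*(ii) the number of simulations satisfies*

$$
\log\#\mathcal G\le W(\varepsilon)+n_p\ell+C\big(\ell+\delta^{-1}\big)^{n/2}\log\big(\ell+\delta^{-1}\big).
$$

*In particular, for $\delta=1/\ell$, we have $\log\#\mathcal G\le(1+o(1))W(\varepsilon)$.*

*Proof.* (i) The second inclusion holds because $G_q\subset U_0+\mathbb B(0,\delta)$.

For the first, fix $p\in P$ and $u_0\in U_0$. By maximality of $P_\varepsilon$ and Lemma 2, there is $q\in P_\varepsilon$ with

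$$
\|S_t^pu_0-S_t^qu_0\|\le\varepsilon/2.
\tag{7}
$$

By maximality of $Z_q$, there is $z\in Z_q$ with $\|\Pi_r(u_0-z)\|\le\delta/2$.

We first replace the tail of $u_0$ by the tail of $z$. Apply Proposition 1 at $q$, with

$$
u=u_0,\qquad k=r+1,\qquad h=(I-\Pi_r)(z-u_0),\qquad b=\beta+2L_f+8L_fM/\delta.
$$

Since $\|h\|\le M$, the correction satisfies $\|a\|\le\delta/4$. By (5), $\lambda_{r+1}\ge b+\beta+t^{-1}\log(8M/\varepsilon)$. Hence $v_r:=u_0+h+a$ satisfies

$$
v_r-z\in E_r,\qquad\|v_r-z\|\le3\delta/4,\qquad\|S^q_tv_r-S^q_tu_0\|\le\varepsilon/4.
\tag{8}
$$

We next round the remaining coefficients, in the order $k=r,r-1,\dots,1$. Given $v_k$, choose a multiple $h_k$ of $e_k$ such that

$$
\|h_k\|\le\eta_k/2,\qquad (v_k+h_k-z,e_k)\in\eta_k\mathbb Z.
$$

Proposition 1 with $b=\beta+2L_f$ gives $a_k\in E_{k-1}$ with $\|a_k\|\le\|h_k\|$. For $v_{k-1}:=v_k+h_k+a_k$, it yields

$$
\|v_{k-1}-v_k\|\le\eta_k\le\frac\delta{4r},
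\qquad
\|S^q_tv_{k-1}-S^q_tv_k\|\le e^{(\gamma-\lambda_k)t}\eta_k\le\frac\varepsilon{4r}.
\tag{9}
$$

Since $a_k\in E_{k-1}$, a coefficient is never changed after it has been rounded. By (8) and (9), $\|v_0-z\|\le\delta$. Therefore $v_0-z\in\mathcal L_q$, and $v_0\in G_q$. Summing (7)–(9) gives $\|S_t^pu_0-S_t^qv_0\|\le\varepsilon$, so $S_t^pu_0\in\widehat{\mathcal R}(t)$.

(ii) Comparing volumes in $E_r$ gives $\#Z_q\le(1+4M/\delta)^r\le(5M/\delta)^r$. In $\mathcal L_q$, the number of possible values of $j_k$ is at most

$$
1+2\delta/\eta_k\le3\delta/\eta_k\le12\,r\,e^{\gamma t}e^{(\ell-t\lambda_k)_+}.
$$

Hence

$$
\log\#G_q\le W(\varepsilon)+r\log\big(60Mre^{\gamma t}/\delta\big).
$$

By (1) and (5), $r\le C(\ell+\delta^{-1})^{n/2}$. The bound on $\#P_\varepsilon$ gives (ii), and (2) gives the last assertion. ∎

**Remark 2.** If $\widehat{\mathcal R}(t)$ avoids an unsafe set, then $\Sigma$ is safe at time $t$. If it does not, one of the simulated solutions starts within $\delta$ of $U_0$ and ends within $\varepsilon+2\varepsilon_h$ of the unsafe set. The enclosure is tight relative to $\mathcal R^\delta(t)$. Its Hausdorff distance to $\mathcal R(t)$ is only bounded by $e^{L_ft}\delta+\varepsilon+2\varepsilon_h$. The cost of reducing $\delta$ is examined in Proposition 2.

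Lower bounds require the initial profile to be uncertain in every direction.

**Assumption 2.** There are $\bar u\in H$ and $\rho>0$ such that $\bar u+v\in U_0$ whenever $\|v\|_{L^\infty}\le\rho$.

By (1), the sum of $\|e_k\|_{L^\infty}$ over the indices with $t\lambda_k<\ell$ is at most $C\ell^{3n/4}$. Under Assumption 2, we can therefore choose $\rho_\varepsilon=c\,\ell^{-3n/4}$ such that, for every $p$,

$$
\bar u+\sum_{t\lambda_k<\ell}c_ke_k\in U_0\qquad\text{whenever all }|c_k|\le\rho_\varepsilon.
\tag{10}
$$

**Theorem 2.** *Let $\Sigma$ satisfy Assumptions 1 and 2, and let $t>0$. For $\varepsilon\in(0,e^{-2}]$,*

$$
-C\ell^{n/2}\log\ell\ \le\ \log N(\mathcal R(t),\varepsilon)-W(\varepsilon)\ \le\ n_p\ell+C\ell^{n/2}\log\ell .
$$

*Consequently,*

$$
\lim_{\varepsilon\to0}\frac{\log N(\mathcal R(t),\varepsilon)}{\log^{1+n/2}(1/\varepsilon)}
=\frac{2}{n+2}\,\frac{\omega_n|\Omega|}{(2\pi)^n}\,\max_{p\in P}\sum_{i=1}^m\big(t\,d_i(p)\big)^{-n/2}.
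$$

*Proof.* The upper bound is Theorem 1 with $\varepsilon_h=0$ and $\delta=1/\ell$.

For the lower bound, take $p$ attaining the maximum in (2), and put $\zeta_k=3\varepsilon e^{(\lambda_k+\beta)t}$. Consider the profiles (10) with $c_k\in\zeta_k\mathbb Z\cap[0,\rho_\varepsilon]$. Each coefficient has at least $\rho_\varepsilon/\zeta_k$ possible values. The logarithm of the number of profiles is thus at least

$$
\sum_{t\lambda_k<\ell}\Big(\ell-t\lambda_k-\beta t-\log\frac3{\rho_\varepsilon}\Big)\ge W(\varepsilon)-C\ell^{n/2}\log\ell .
$$

Let $w$ be the difference of the solutions issued from two distinct such profiles. Let $k$ be the largest index at which their coefficients differ. Then $\|w(0)\|\ge\zeta_k$ and $Q(w(0))\le\lambda_k$. By (4),

$$
\|w(t)\|\ge e^{-(\lambda_k+\beta)t}\zeta_k=3\varepsilon .
$$

Hence no $\varepsilon$-ball contains two of these reachable states. ∎

We turn to the order of reduced models. Fix $p\in P$ and $T\ge t$. A *ROM of order $r$* consists of a continuous encoder $\mathcal E:U_0\to\mathbb R^r$, a Lipschitz vector field $g$ on $\mathbb R^r$, and a decoder $\Phi:\mathbb R^r\to H$. It is *$\varepsilon$-accurate* if, for every $u_0\in U_0$, the solution of $c'=g(c)$ with $c(t)=\mathcal E(u_0)$ satisfies

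$$
\|S^p_su_0-\Phi(c(s))\|\le\varepsilon,\qquad t\le s\le T.
$$

Let $r_p(\varepsilon)$ be the least order of an $\varepsilon$-accurate ROM.

Exponentially accurate manifolds are known for attractors [22]. The graph construction below follows [23], and the use of Borsuk's theorem follows [24]. What we add is that the two resulting bounds agree asymptotically for reachable sets.

**Theorem 3.** *Let $\Sigma$ satisfy Assumptions 1 and 2. For every $p\in P$ and $0<t\le T$,*

$$
r_p(\varepsilon)=(\kappa(p)+o(1))\,(\ell/t)^{n/2}\qquad\text{as }\varepsilon\to0.
$$

*Proof.* Consider an $\varepsilon$-accurate ROM of order $r$. We claim that $t\lambda_{r+1}\ge\ell-C\log\ell$, and may assume $t\lambda_{r+1}<\ell$. By (10), $U_0$ contains the sphere $\{\bar u+v:v\in E_{r+1},\ \|v\|=\rho_\varepsilon\}$. The Borsuk–Ulam theorem gives such a $v$ with $\mathcal E(\bar u+v)=\mathcal E(\bar u-v)$. By accuracy and (4),

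$$
2\varepsilon\ge\|S_t^p(\bar u+v)-S_t^p(\bar u-v)\|\ge2\rho_\varepsilon e^{-(\lambda_{r+1}+\beta)t}.
$$

This proves the claim. Hence $r\ge\nu_p((\ell-C\log\ell)/t)$, and (1) gives the lower bound.

For the upper bound, let $M'\ge1$ bound the diameter of $X=\bigcup_{0\le s\le T-t}S_s^pU_0$. The set $Y=S_t^pX$ contains all states reached during $[t,T]$. Put

$$
C_1=\frac{2(1+L_fT)}{\sqrt t},\qquad
\eta=\varepsilon e^{-C_1\sqrt\ell},\qquad
\sigma=\beta+\frac1t\log\frac{M'}\eta,
$$

and let $r=\nu_p(\sigma+1)$ and $K=\sqrt{\sigma+1}$.

Let $Y_\eta$ be a maximal subset of $Y$ whose points are more than $\eta$ apart. By (3), the difference $w$ of two distinct points of $Y_\eta$ satisfies $Q(w)\le\sigma$. Therefore

$$
(\sigma+1)\big(\|w\|^2-\|\Pi_rw\|^2\big)\le\sigma\|w\|^2,
$$

that is, $\|w\|\le K\|\Pi_rw\|$. By Kirszbraun's theorem, the map $\Pi_ry\mapsto y$, $y\in Y_\eta$, extends to a $K$-Lipschitz map $\Phi:E_r\to H$. By maximality, $\|y-\Phi(\Pi_ry)\|\le(1+K)\eta$ for all $y\in Y$.

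Identify $E_r$ with $\mathbb R^r$, and take $\mathcal E=\Pi_rS_t^p$ and $g(c)=-Ac+\Pi_rF(\Phi(c))$. Let $u(s)=S_s^pu_0$ and $e(s)=\|u(s)-\Phi(c(s))\|$. Duhamel's formula gives

$$
e(s)\le(1+K)\eta+K\|\Pi_ru(s)-c(s)\|\le(1+K)\eta+KL_f\int_t^se(s')\,ds'.
$$

Thus $e(s)\le\eta\,e^{K(1+L_fT)}$ on $[t,T]$. For small $\varepsilon$ we have $K\le2\sqrt{\ell/t}$, so $e(s)\le\varepsilon$. Finally, $\sigma=(1+o(1))\ell/t$, and (1) gives the stated value of $r$. ∎

### A. Proof of Proposition 1

We omit $p$ and assume $h\neq0$, since otherwise $a=0$ works. Put

$$
E=E_{k-1},\qquad\Pi=\Pi_{k-1},\qquad\Lambda=\lambda_k-b,\qquad\theta=\frac{L_f}{b-\beta}\le\frac12,
$$

and let $E'=\operatorname{span}\{e_j:\lambda_j\le\Lambda\}\subset E$. These spaces may be trivial. We shall choose $a\in E$ so that the two states at time $t$ have exactly the same component in $E'$.

*1) The linear equation of the difference.* For $a\in E$, let

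$$
w_a(s)=S_s(u+h+a)-S_su .
$$

Since $w_a(0)=h+a\ne0$, Lemma 1 shows that $w_a$ does not vanish on $[0,t]$. Define rank-one operators on $H$ by

$$
V_a(s)z=\frac{(w_a(s),z)}{\|w_a(s)\|^2}\,\big[F(S_s(u+h+a))-F(S_su)\big].
$$

Then $\|V_a(s)\|\le L_f$, and $(a,s)\mapsto V_a(s)$ is continuous in operator norm.

Let $\mathcal U_a:H\to H$ be the solution operator from time $0$ to time $t$ of the linear equation $z'+Az=V_a(s)z$. By Gronwall's lemma, $a\mapsto\mathcal U_a$ is continuous in operator norm. Since $w_a$ solves this equation,

$$
w_a(t)=\mathcal U_a(h+a).
\tag{11}
$$

*2) An estimate for the adjoint.* Let $y\in E'\setminus\{0\}$, and let $\varphi$ solve

$$
\varphi'+A\varphi=V_a(t-s)^*\varphi,\qquad\varphi(0)=y .
$$

For every solution $z$ of the linear equation, $(z(s),\varphi(t-s))$ is constant in $s$. Hence $\varphi(t)=\mathcal U_a^*y$.

Since $Q(y)\le\Lambda$, Lemma 1 gives $\varphi(t)\ne0$ and

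$$
\|\varphi(s)\|\le e^{(\Lambda+\beta)(t-s)}\|\varphi(t)\|,\qquad 0\le s\le t.
$$

Moreover, $(I-\Pi)y=0$, and $A\ge\lambda_k$ on $E^\perp$. Duhamel's formula therefore yields

$$
\|(I-\Pi)\varphi(t)\|
\le L_f\int_0^te^{-\lambda_k(t-s)}\|\varphi(s)\|\,ds
\le L_f\|\varphi(t)\|\int_0^te^{-(b-\beta)(t-s)}ds
\le\theta\|\varphi(t)\| .
$$

As $\theta\le1/2$, we have $\|\Pi\varphi(t)\|\ge\|\varphi(t)\|/2>0$. Thus the linear map

$$
B_a:E'\to E,\qquad B_ay=\Pi\,\mathcal U_a^*y,
$$

is injective, and

$$
\|(I-\Pi)\,\mathcal U_a^*y\|\le2\theta\|B_ay\|\qquad\text{for all }y\in E'.
\tag{12}
$$

*3) The fixed point.* Since $B_a$ is injective and $E'$ is finite-dimensional, there is a unique $y_a\in E'$ such that

$$
(B_ay_a,B_ay)=-(h,\mathcal U_a^*y)\qquad\text{for all }y\in E'.
\tag{13}
$$

The map $\Psi(a)=B_ay_a$ is continuous on $E$. Take $y=y_a$ in (13). Using $h\perp E$ and (12), we find

$$
\|\Psi(a)\|^2\le\|h\|\,\|(I-\Pi)\,\mathcal U_a^*y_a\|\le2\theta\|h\|\,\|\Psi(a)\| .
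$$

Hence $\Psi$ maps the closed ball of radius $2\theta\|h\|$ in $E$ into itself. By Brouwer's theorem, it has a fixed point $a$ in that ball. This gives the first inequality of (6).

For this $a$ and every $y\in E'$, (11) and (13) give

$$
(w_a(t),y)=(h,\mathcal U_a^*y)+(a,B_ay)=0 .
$$

Thus $w_a(t)\perp E'$, and so $Q(w_a(t))\ge\Lambda$. By (3) and $\|a\|\le\|h\|$,

$$
\|w_a(t)\|\le e^{(\beta-\Lambda)t}\|h+a\|\le2e^{(b+\beta-\lambda_k)t}\|h\| .
$$

This is the second inequality of (6). ∎

## IV. Illustrations

We take the two equations of [1] on $\Omega=(0,1)$ with $t=1$, and allow every measurable initial profile with values in $[0,1]$.

**Allen–Cahn:** $f=u(1-u)(u-p_1)$, with $p_1\in[0.3,0.7]$ and $d\in[0.08,0.12]$.

**Logistic:** $f=p_1u(1-u)$, with $p_1\in[0.8,1.2]$ and $d=0.01$.

By Remark 1, both satisfy Assumptions 1 and 2. Table I lists the asymptotic values given by Theorems 2 and 3. The remainders need not be small at moderate accuracy.

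**Table I**

| | $\log N(\mathcal R(1),\varepsilon)$ | $r_p(\varepsilon)$ at the smallest $d$ |
|---|---|---|
| Allen–Cahn | $0.750\,\ell^{3/2}$ | $1.125\,\ell^{1/2}$ |
| Logistic | $2.122\,\ell^{3/2}$ | $3.183\,\ell^{1/2}$ |

**The correction is necessary.** In the logistic equation, let $\bar v$ be the spatially constant solution issued from $1/2$. Let $\bar v+w$ be the solution issued from $\frac12+\frac12\cos(k\pi x)$, $k\ge1$. The mean $\mu$ of $w$ satisfies

$$
\mu'=p_1(1-2\bar v)\mu-p_1\|w\|^2,\qquad\mu(0)=0 .
$$

By (4),

$$
\|w(1)\|\ge|\mu(1)|\ge\frac{p_1e^{-p_1}}8\int_0^1e^{-2(d\pi^2k^2+\beta)s}ds\ge\frac{c}{k^{2}}.
$$

Simply discarding this mode thus causes an error of at least $c/k^2$. After the correction of Proposition 1, the error is at most $Ce^{-d\pi^2k^2}$.

**The cost of the tolerance $\delta$.** At a fixed parameter, the sample $G_q$ works for every $L_f$-Lipschitz map $F:H\to H$, local or not. Among samples with this property, the dependence on $\delta$ in Theorem 1(ii) is optimal up to the logarithm.

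**Proposition 2.** *Let $m=1$, fix the diffusion coefficient, and let $U_0$ be the unit ball of the zero-mean functions. Let $\varepsilon\le\delta$, and let $G\subset U_0+\mathbb B(0,\delta)$ be finite. Suppose that $S_tU_0\subset S_tG+\mathbb B(0,\varepsilon)$ for every $L_f$-Lipschitz map $F:H\to H$. Then $\log\#G\ge c\,\delta^{-n/2}$ for small $\delta$.*

*Proof.* Put $\lambda=L_f/(100\delta)$, and let $\Pi$ project onto $E=\operatorname{span}\{e_k:0<\lambda_k\le\lambda\}$. For small $\delta$, we have $J:=\dim E\ge c\,\delta^{-n/2}$ and $1/(4\lambda)\le t$.

For $g\in G$, the curve $s\mapsto\Pi e^{-sA}g$ has monotone coordinates, so its length is at most $2\sqrt J$. Its closed $\frac14$-neighborhood in $E$ is therefore covered by at most $9\sqrt J$ balls of radius $\frac12$.

Suppose that $9\sqrt J\,\#G<2^J$. By volume comparison, some $h$ in the unit ball of $E$ lies outside all these neighborhoods. Take

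$$
F(u)=L_f\big(\tfrac14-\|\Pi u-h\|\big)_+e_1 .
$$

For $g\in G$ we then have $S_sg=e^{-sA}g$, so $(S_tg,e_1)\le\delta$. On the other hand, $\Pi S_sh=e^{-sA}h$ is within $s\lambda$ of $h$. Hence

$$
(S_th,e_1)\ge L_f\int_0^{1/(4\lambda)}\big(\tfrac14-s\lambda\big)\,ds=\frac{L_f}{32\lambda}>\delta+\varepsilon .
$$

Since $h\in U_0$, this is a contradiction. Thus $\#G\ge2^J/(9\sqrt J)$. ∎

**Linear bases.** The decoder of a POD model is linear. The next example shows that no such decoder attains Theorem 3 in general, even for reactions with the $C^{1,1}$ regularity assumed in [1].

**Proposition 3.** *There is a two-species system on $(0,1)$, without parameters and with $f\in C^{1,1}$, that satisfies Assumptions 1 and 2 and has the following property. For every $t>0$ and all small $\varepsilon$, a linear subspace that approximates every point of $\mathcal R(t)$ within $\varepsilon$ has dimension at least $c\,\varepsilon^{-2/9}$.*

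*Proof.* Let $D=I$, and let $U_0$ consist of all profiles with values in $[0,1]^2$. On that square, set

$$
f(u_1,u_2)=\big(\pi^2u_2\,(v+v_+^2),\ 0\big),\qquad v=u_1-\tfrac12 .
$$

Outside the square, multiply this expression by a smooth cutoff.

We construct a family of steady states. For $\alpha\in[\frac1{10},\frac15]$, let $V$ solve

$$
V''+V+V_+^2=0,\qquad V(0)=0,\qquad V'(0)=a:=\big(\alpha^2+\tfrac23\alpha^3\big)^{1/2}<\tfrac14 .
$$

On $[-\pi/2,0]$, we have $V(y)=a\sin y$. For $y>0$, $V$ increases to its maximum $\alpha$, reached at

$$
\tau(\alpha)=\int_0^1\big(1-z^2+\tfrac23\alpha(1-z^3)\big)^{-1/2}dz<\frac\pi2 .
$$

Put $l=\pi/2+\tau(\alpha)$ and $u^\alpha(x)=\frac12+V(lx-\pi/2)$. Then $(u^\alpha,l^2/\pi^2)$ is a steady state in $U_0$, so it belongs to $\mathcal R(t)$.

The function $u^\alpha$ is $C^3$. It is smooth on each side of $\xi=\pi/(2l)$, with derivative bounds uniform in $\alpha$. Its fourth derivative jumps by $-2a^2l^4$ at $\xi$. Since $\tau$ is continuous and strictly decreasing, $\xi$ sweeps a nondegenerate compact subinterval of $(0,1)$.

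For large $r$, choose points $\xi_1,\dots,\xi_{2r}$ in this interval with spacing $h=c/r$. Let $u^1,\dots,u^{2r}$ be the corresponding profiles. Choose $\psi\in L^2(-\frac12,\frac12)$ of norm one, orthogonal to the polynomials of degree at most $6$ but not to $y_+^4$. After extension by zero, the functions $\psi_j(x)=h^{-1/2}\psi((x-\xi_j)/h)$ are orthonormal. Taylor's formula gives

$$
|(u^i,\psi_i)|\ge c\,h^{9/2},\qquad|(u^i,\psi_j)|\le C\,h^{15/2}\quad(i\ne j).
$$

The off-diagonal part of the $2r\times2r$ matrix $[(u^i,\psi_j)]$ has norm $O(h^{13/2})$. All its singular values are therefore at least $c\,h^{9/2}$.

Suppose that every $u^i$ is within $\varepsilon$ of a subspace of dimension at most $r$. By Bessel's inequality, the matrix is within $\sqrt{2r}\,\varepsilon$, in Frobenius norm, of a matrix of rank at most $r$. The Eckart–Young theorem gives $2r\varepsilon^2\ge c^2rh^9$. Hence $\varepsilon\ge c\,r^{-9/2}$ for all large $r$, which proves the claim. ∎

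For the same system, Theorem 3 gives a nonlinear ROM of order $(2/\pi+o(1))\sqrt{\ell/t}$.

## V. Conclusion

For Lipschitz reaction–diffusion systems whose bounded initial set contains an $L^\infty$ ball, we determined the leading asymptotics of the entropy of the reachable set and of the minimal ROM order. Both are given by the spectrum of the diffusion operator alone. The entropy is attained, to leading order, by simulating from an explicit lattice of profiles in a vanishing neighborhood of the initial set. Our bounds count simulations rather than arithmetic operations, and they concern a fixed horizon without disturbances. It remains to treat gradient-dependent reactions, and to decide whether Proposition 2 holds for pointwise reactions alone.
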